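# Why Is Gaussian Denoising Local? An Orthogonal-Tail Proof of Exponential Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a patch of a Gaussian Markov random field (GMRF) be denoised almost optimally from its graph neighborhood? Kang, Chen, and Cheng (2026) prove an explicit bound on the cost of restricting context, exponentially small in the context radius, by expanding the reciprocal function in Chebyshev polynomials. We give a proof that uses no polynomial approximation. The tails of the optimal linear filter are pairwise orthogonal in the inner product defined by the posterior precision. Applying Pythagoras' theorem to two reweighted copies of the filter and subtracting gives the bound. The hypotheses, rate, and constant are those of the original theorem.

## 1 Introduction

Local denoisers have been proposed as an explanation of how diffusion models produce images outside their training sets (Kamb and Ganguli, 2025; Niedoba et al., 2025). Kang, Chen, and Cheng (2026) build an account of diffusion transformers on this idea. Their main theorem shows that, under a GMRF prior, the best denoiser with context radius $r$ approaches the global Bayes denoiser exponentially fast in $r$.

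Their proof follows the standard route to decay bounds for inverses of sparse matrices (Demko et al., 1984; Benzi and Razouk, 2007). One approximates $1/x$ by a polynomial, transfers the estimate to a matrix, and uses the fact that low-degree matrix polynomials are local. The shortest versions of this argument lose either the stated rate or the stated constant (Sec. 4). *Can both be read directly from the linear equation that defines the denoiser?* Appendix A discusses earlier work and the origins of the ideas used here.

We show that they can, in two steps.

**(1) The tails of the optimal filter are orthogonal.** Delete from the filter all patches at distance less than $k$ from the target. The vectors obtained for $k=0,1,2,\ldots$ are pairwise orthogonal with respect to the posterior precision. This is checked by comparing supports.

**(2) Two weights isolate a single tail.** Multiply the filter by a geometric weight, and separately by an alternating weight. In a fixed linear combination of the two resulting energies, all terms but one cancel. The two spectral bounds then control the tail outside the context (Lemma 2).

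The complete argument is in Appendix C.

## 2 Background and Problem Setup

An image $X_0\in\mathbb R^{Md_p}$ consists of $M$ patches of dimension $d_p$, indexed by the vertices of an undirected graph $G_0$. A block matrix is *supported on $G_0$* if its $(l,l')$ block is zero whenever $l$ and $l'$ are distinct and nonadjacent. A GMRF prior is $\mathcal N(0,Q^{-1})$ with $Q$ symmetric positive definite and supported on $G_0$.

The noisy image is $X_t=a_tX_0+b_t\varepsilon$, where $a_t,b_t>0$ and $\varepsilon\sim\mathcal N(0,I)$ is independent of $X_0$. Dividing by $a_t$ gives $Y_t=X_0+\sigma_t\varepsilon$, with $\sigma_t=b_t/a_t$. Let $B_r(m)$ be the set of patches at graph distance at most $r$ from $m$. The *global* and *local* denoisers are

$$
D^\ast_{m,t}(Y_t)=\mathbb E[X_{0,m}\mid Y_t],\qquad
D^{\ast,r}_{m,t}(Y_t)=\mathbb E[X_{0,m}\mid Y_{t,B_r(m)}].
$$

Their mean squared difference is the *locality error*.

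## 3 Orthogonal tails control the locality error

Put $H=I+\sigma_t^2Q$, which is $\sigma_t^2$ times the posterior precision. Each coordinate of $D^\ast_{m,t}(Y_t)$ has the form $u^\top Y_t$, where the *filter* $u$ solves $Hu=e$ for a standard basis vector $e$ in patch $m$. We obtain a local estimator by discarding the entries of $u$ outside $B_r(m)$, so the task is to bound the discarded part.

> **Definition 1 (Tails).** Fix a target patch $m$. For an integer $k\ge0$, the $k$th *tail* $u^{(k)}$ of a block vector $u$ agrees with $u$ on patches at distance at least $k$ from $m$ and is zero elsewhere. In particular, $u^{(0)}=u$.

The vector $Hu^{(j)}$ vanishes outside $B_j(m)$, while every later tail vanishes inside $B_j(m)$. This gives the orthogonality, and it is our only use of sparsity.

> **Theorem 1 (Exponential locality, informal; Kang et al., 2026).** Under a GMRF prior, the locality error at radius $r$ is at most $C_t\rho_t^{2r}$, with explicit $C_t$ and $\rho_t<1$ depending only on $d_p$, $\sigma_t$, and the extreme eigenvalues of $Q$. Appendix C.2 gives the full statement and proof.

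### 3.1 The infinite chain suggests the weights

The following example motivates the proof but is not used in it. For $0<h_-<h_+$, consider the operator on the integer chain

$$
(Hu)_k=\frac{h_++h_-}{2}\,u_k-\frac{h_+-h_-}{4}\,(u_{k-1}+u_{k+1}).
$$

It multiplies constant sequences by $h_-$ and alternating sequences by $h_+$. Its filter at the origin is proportional to $\rho^{|k|}$, where $\rho=(\sqrt{h_+}-\sqrt{h_-})/(\sqrt{h_+}+\sqrt{h_-})$.

The weight $\rho^{-|k|}$ therefore turns the filter into the lowest mode, and $(-\rho)^{-|k|}$ turns it into the highest. On a general graph we use these same two weights to test the lower and upper spectral bounds, replacing each by a constant outside the context.

## 4 Two weights replace polynomial approximation

Let $h_\pm$ be the extreme eigenvalues of $H$, and define $\rho$ as above. In the polynomial method, a degree-$r$ approximation of $1/x$ on $[h_-,h_+]$ with uniform error $\delta$ bounds the locality error by $d_ph_-\delta^2/\lambda_{\min}(Q)$. Reaching Theorem 1 this way requires $h_-\delta\le 2\rho^{r+1}/(1+\rho)$. The usual constructions compare as follows.

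| Construction | Value of $h_-\delta$ | Gives Theorem 1? |
|---|---|---|
| Optimally scaled Neumann series | $\left(\frac{h_+-h_-}{h_++h_-}\right)^{r+1}$ | No: slower rate |
| One rescaled Chebyshev polynomial, as for conjugate gradients | $\frac{2\rho^{r+1}}{1+\rho^{2r+2}}$ | No: larger constant |
| Truncated Chebyshev series (Kang et al., 2026) | $\frac{2\rho^{r+1}}{1+\rho}$ | Yes |
| Best uniform approximation (used by Demko et al., 1984) | $\frac{2\rho^{r+1}}{(1+\rho)^2}$ | Yes, with a smaller constant |

The third row rests on the Chebyshev generating function, a series for $1/x$, and an estimate of its remainder. The fourth rests on Chebyshev's extremal polynomial for $1/x$ and its error formula. Both then need a transfer from scalars to matrices and a description of the supports of matrix powers.

The proof in Appendix C omits all of these steps. It uses one support comparison, Pythagoras' theorem, and the inequalities $h_-I\preceq H\preceq h_+I$, each applied to a single vector. The stated rate and constant come from the value of the weight at the target patch.

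## 5 Conclusion and limitations

Exponential locality of GMRF denoising follows, with its stated rate and constant, from the orthogonality of the filter's tails. Since the bound is unchanged, the certified-radius corollary of Kang et al. (2026) applies as before.

The contribution is the proof. We do not recover the additional factor $(1+\rho)^{-2}\in(1/4,1)$ that best uniform approximation would give, which is not part of the original theorem. The source paper's other results, on empirical denoisers and attention, are separate from this theorem and are not treated here.

### AI use statement

An AI system produced the argument and the text.

### Reproducibility statement

Appendix B states the two textbook probability facts that are used. Appendix C proves everything else, with no reliance on numerical computation.

## Appendix A. Related Literature

**Locality of denoisers.** Theorem 1 is due to Kang et al. (2026). We keep their statistical reduction, which compares the local conditional mean with a linear local estimator and bounds the covariance of $Y_t$ by its largest eigenvalue. Their estimator is a matrix polynomial, whereas ours is the truncated exact filter. Gottwald et al. (2025) treat the wider class of smooth, strongly log-concave Markov random fields. They bound blocks of the score Jacobian with the slower decay factor $1-h_-/h_+$, and deduce a localization bound on graphs of polynomial growth.

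**Inverses of sparse matrices.** The decay factor $\rho$ for inverses of positive definite band matrices is due to Demko et al. (1984). Molinari (2012, Sec. 4) presents their argument for block tridiagonal matrices, and Benzi and Razouk (2007) treat analytic functions of general sparse matrices. Kraus et al. (2012, Thm. 2.1) express the best approximant of $1/x$ through three consecutive Chebyshev polynomials. None of these results is used below.

**Weighted energy estimates.** Proving decay by inserting a growing weight is the method of Combes and Thomas (1973) and Agmon (1982). Identity (2) below is a block version of the discrete ground-state transform, for weights that depend only on distance; see Keller and Pogorzelski (2021, Prop. 1.2). Testing both ends of the spectrum with a pair of trial vectors, one carrying alternating signs, appears in the work of Damanik et al. (2003) on bound states. What we add is a choice of two weights, including their values outside the context, for which the tail energies cancel exactly and leave the constant of Theorem 1. We are not aware of an earlier proof of this bound along these lines.

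## Appendix B. Preliminaries for the proofs

### B.1 Notation

We write $\|x\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$ for the energy associated with a symmetric positive definite $H$. The relation $A\preceq B$ says that $x^\top Ax\le x^\top Bx$ for all $x$. Graph distance is denoted by $d_{G_0}$ and is infinite between different components, so $G_0$ need not be connected.

### B.2 Background facts

**(F1) Gaussian conditioning.** If $(X,Y)$ is a centered Gaussian vector and $\operatorname{Cov}(Y)$ is invertible, then $\mathbb E[X\mid Y]=\operatorname{Cov}(X,Y)\operatorname{Cov}(Y)^{-1}Y$.

**(F2) Conditional expectation as projection.** If $Z$ is square integrable, then $\mathbb E[Z\mid W]$ minimizes the mean squared distance to $Z$ among functions of $W$. If $W$ is a function of $Y$, then $\mathbb E[\mathbb E[Z\mid Y]\mid W]=\mathbb E[Z\mid W]$.

## Appendix C. Main proofs

### C.1 The tail bound

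> **Lemma 2 (Tail bound).** Let $H$ be symmetric and supported on $G_0$, with $h_-I\preceq H\preceq h_+I$ and $0<h_-<h_+$. Put $\theta=\sqrt{h_-/h_+}$ and $\rho=(1-\theta)/(1+\theta)$. If $Hu$ vanishes outside patch $m$, then for every integer $r\ge0$,
> $$
> h_-\|u^{(r+1)}\|^2\le(1-\theta)^2\rho^{2r}\,\|u\|_H^2. \tag{1}
> $$

*Proof.* The vector $u-u^{(j)}$ is supported at distance less than $j$ from $m$. Since $H$ couples only neighboring patches, $Hu^{(j)}=Hu-H(u-u^{(j)})$ is supported in $B_j(m)$. For $k>j$, the tail $u^{(k)}$ vanishes on $B_j(m)$. Hence the tails are pairwise $H$-orthogonal.

Given real numbers $f_0,\ldots,f_{r+1}$, let $fu$ be obtained by multiplying each block $u_l$ by $f_k$, where $k=\min\{d_{G_0}(m,l),\,r+1\}$. Then $fu=f_0u^{(0)}+\sum_{k=1}^{r+1}(f_k-f_{k-1})u^{(k)}$, and Pythagoras' theorem gives

$$
\|fu\|_H^2=f_0^2\|u\|_H^2+\sum_{k=1}^{r+1}(f_k-f_{k-1})^2\|u^{(k)}\|_H^2. \tag{2}
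$$

Choose the two weights

$$
\begin{aligned}
f_k&=(1-\theta)\,\rho^{\,r-k} &&(0\le k\le r), &\qquad f_{r+1}&=1,\\
g_k&=(1-\theta)(-\rho)^{r-k} &&(0\le k\le r), &\qquad g_{r+1}&=-\theta.
\end{aligned}
$$

Their increments satisfy $|f_k-f_{k-1}|=\theta\,|g_k-g_{k-1}|$. For $1\le k\le r$ this is the identity $1-\rho=\theta(1+\rho)$, and for $k=r+1$ the increments are $\theta$ and $-1$. The sums in (2) therefore cancel in $\|fu\|_H^2-\theta^2\|gu\|_H^2$. Since $g_0^2=f_0^2$,

$$
\begin{aligned}
(1-\theta^2)f_0^2\,\|u\|_H^2
&=\|fu\|_H^2-\theta^2\|gu\|_H^2\\
&\ge h_-\bigl(\|fu\|^2-\|gu\|^2\bigr)\\
&=h_-(1-\theta^2)\,\|u^{(r+1)}\|^2 .
\end{aligned}
$$

The inequality uses $\theta^2H\preceq h_-I\preceq H$. The last equality holds because $f_k^2=g_k^2$ for $k\le r$, while $f_{r+1}^2-g_{r+1}^2=1-\theta^2$. Dividing by $1-\theta^2>0$ and substituting $f_0=(1-\theta)\rho^r$ gives (1). $\square$

### C.2 Full statement and proof of Theorem 1

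> **Theorem 1 (Exponential locality; full statement).** In the setting of Sec. 2, let $q_-$ and $q_+$ be the smallest and largest eigenvalues of $Q$. Suppose $q_-<q_+$, and set
> $$
> \chi_t=\frac{1+\sigma_t^2q_+}{1+\sigma_t^2q_-},\qquad \rho_t=\frac{\sqrt{\chi_t}-1}{\sqrt{\chi_t}+1}.
> $$
> For all patches $m$ and all integers $r\ge0$,
> $$
> \mathbb E\bigl\|D^\ast_{m,t}(Y_t)-D^{\ast,r}_{m,t}(Y_t)\bigr\|^2
> \le\frac{d_p}{q_-}\cdot\frac{(1-1/\sqrt{\chi_t})^2}{1+\sigma_t^2q_-}\,\rho_t^{2r}. \tag{3}
> $$
> The right side is $C_te^{-c_tr}$, where $C_t$ is its value at $r=0$ and $c_t=2\log(1/\rho_t)>0$. When $q_-=q_+$, the locality error is already zero at $r=0$.

*Proof.* Put $H=I+\sigma_t^2Q$ and $h_\pm=1+\sigma_t^2q_\pm$. We have $\operatorname{Cov}(X_0,Y_t)=Q^{-1}$ and

$$
\operatorname{Cov}(Y_t)=Q^{-1}+\sigma_t^2I\preceq\frac{h_-}{q_-}\,I .
$$

By (F1), $\mathbb E[X_0\mid Y_t]=H^{-1}Y_t$. If $q_-=q_+$, then $H=h_-I$, so the global denoiser depends only on $Y_{t,m}$ and equals the local one by (F2). Otherwise $H$ satisfies the hypotheses of Lemma 2, with $\theta=1/\sqrt{\chi_t}$ and $\rho=\rho_t$.

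Let $e$ be one of the $d_p$ standard basis vectors in patch $m$, and let $u=H^{-1}e$. The corresponding coordinate of the global denoiser is $Z=u^\top Y_t$. By (F2), that of the local denoiser is $\mathbb E[Z\mid Y_{t,B_r(m)}]$. Since $(u-u^{(r+1)})^\top Y_t$ is a function of $Y_{t,B_r(m)}$, we may apply (F2), the covariance bound, and Lemma 2 in turn:

$$
\mathbb E\bigl(Z-\mathbb E[Z\mid Y_{t,B_r(m)}]\bigr)^2
\le\mathbb E\bigl(Y_t^\top u^{(r+1)}\bigr)^2
\le\frac{h_-}{q_-}\|u^{(r+1)}\|^2
\le\frac{(1-\theta)^2\rho^{2r}}{q_-}\,\|u\|_H^2 .
$$

Finally, $\|u\|_H^2=e^\top H^{-1}e\le1/h_-$. Summing over the $d_p$ choices of $e$ proves (3). $\square$
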